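\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathrm{I}}
\newcommand{\att}{\mathrm{ATT}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\bR}{\mathbf R}
\newcommand{\bj}{\mathbf j}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}

\title{Correcting Sorting in Regression Discontinuity Designs\\ Using Units That Cross the Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression discontinuity (RD) and difference-in-discontinuities designs can fail when the units at the cutoff differ across its two sides (sorting) or across periods (drift). We determine what a panel identifies when both are present and their relation to outcomes is unrestricted. Suppose each unit's odds of landing just above the cutoff are stable over time, up to a common factor. Then the units that narrowly cross the cutoff upward and downward form a randomized crossover experiment, and the difference in their outcome totals is an average treatment effect. We prove a converse. Among all restrictions that allow at least three values of the pair of odds, only stable sorting and exactly reversed sorting identify any weighted average effect in two periods, and each identifies just one. We also give a necessary and sufficient condition for factor models of sorting with any number of periods, and a rate-optimal test that detects offsetting sorting. The identified effect is local in two running variables, yet its minimax rate is $n^{-2/5}(\log n)^{3/5}$ under the smoothness that gives $n^{-2/5}$ in an ordinary RD. The logarithm remains even if the effect is constant and no unit sorts.
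\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design is credible when units cannot precisely control their side of the cutoff \citep{lee}. When they can, the usual fallback is to bound the effect \citep{grr}. A difference-in-discontinuities (diff-in-disc) design removes a second treatment that shares the cutoff, by subtracting the discontinuity of a comparison period \citep{grembi}. It needs more than an RD does, because the units at the cutoff must also be comparable across periods. \citet{ln} show that a running variable that changes over time threatens both kinds of comparability. They give assumptions that set the resulting composition effects to zero, and tests of those assumptions. This leaves open what can be learned when the composition effects are not zero.

Their application shows why the question matters. Italian municipalities with at least 5,000 residents pay their mayors more, and from 2001 only they were subject to fiscal rules. Between two censuses, 102 municipalities in the sample moved above the threshold and 35 moved below it. Some may have managed their population counts, which we call \emph{sorting}. Others simply grew or shrank, which we call \emph{drift}. \citet{ln} reject stability of the composition over time, find evidence against its continuity at the cutoff, and conclude that the estimates may be biased.

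We show that the units that cross the cutoff can be used to correct both problems. Compare a municipality with 4,999 residents and then 5,001 to one with 5,001 and then 4,999. Both were at the cutoff in both periods, so drift does not distinguish them. Each landed above it exactly once, so a stable tendency to sort does not distinguish them either. Each also paid the higher salary exactly once. They differ in that only the first was above the cutoff when the fiscal rules depended on it. The difference in their two-period outcome totals therefore identifies an average effect of the rules (Theorem~\ref{thm:id}). The same comparison gives point identification in an ordinary RD with manipulation, if the running variable is observed twice.

Our main identification result is the converse (Theorem~\ref{thm:nec}). We consider every restriction that can be placed on the units' sorting odds in the two periods, and every way of weighting units by the distribution of their running variables. If the restriction allows at least three pairs of odds, identification occurs in exactly two cases. Either sorting is stable and the effect is the one for the narrow switchers, or sorting exactly reverses and the effect is the one for the narrow stayers. The usual effect for all units just above the cutoff is not identified under any such restriction, including the absence of sorting. For more periods we characterize identification under any factor model for the log odds with known factors, and any linear restriction on the path of the confounding effect (Theorem~\ref{thm:multi}). For example, if the new treatment changes each unit's incentive to sort by an unrestricted amount, then two comparison periods and two RD periods are necessary and sufficient.

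Turning to estimation, conditioning on two running variables appears costly. With two derivatives, a bivariate local linear fit converges at the rate $n^{-1/3}$. However, the model implies smoothness in each period separately, and this allows an estimator that combines long, thin windows around the two cutoffs. Its rate is $n^{-2/5}(\log n)^{3/5}$, and we prove that this is the minimax rate (Theorem~\ref{thm:rate}). We also derive confidence intervals and a test of sorting, based on the odds ratio of the two-by-two table of sides at the cutoff. Under stable sorting this ratio equals one if and only if unobserved types are balanced in each period, and the test attains the minimax detection rate (Theorem~\ref{thm:test}).

This paper adds to work on RD designs with manipulation. The density test of \citet{mccrary} confirms identification only under a restriction such as one-sided manipulation \citep{ishihara}. Point identification without the continuity assumption has been obtained from placebo variables with a completeness condition \citep{singh}, and from a known distribution of the noise in the running variable \citep{eckles}. We use neither. The diff-in-disc has been proposed as a remedy for time-invariant sorting \citep{eggers,butts}, and the theory based on differenced outcomes holds the running variable fixed \citep{butts,picchetti}. The closest paper is \citet{ln}, whose setting we adopt.

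The paper also draws on ideas from panel data. Comparing the histories $(0,1)$ and $(1,0)$ to eliminate a fixed effect is the conditional logit argument of \citet{rasch} and \citet{cham80}. \citet{ai} use it to identify treatment effects when the probability of treatment follows a two-way logit model. Theorem~\ref{thm:id} is a version of that argument at the cutoff, where no model for the probability of treatment is needed. Contrasts of subject totals appear in the analysis of crossover trials \citep{grizzle}. Our converse is in the spirit of the characterization of the logit by \citet{cham10}, and its proof uses a duality related to functional differencing \citep{bonhomme}.

Finally, the estimator applies the sparse tensor construction of \citet{smolyak}. It is known that this construction gives nearly univariate rates under mixed smoothness \citep{neumann,autin}. Our contribution here is to show that the RD model supplies this smoothness, and to prove a matching lower bound inside the causal model.

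Section~\ref{sec:two} treats two periods and Section~\ref{sec:multi} treats several. Section~\ref{sec:est} covers estimation and inference, and Section~\ref{sec:conc} concludes. Appendices~\ref{app:id} and~\ref{app:est} contain the proofs.

\section{Setup and two-period identification}\label{sec:two}

\subsection{Setup}

Period $1$ is a comparison period and period $2$ is an RD period. The running variables are $\bR=(R_1,R_2)$ and the cutoff is zero. The confounding treatment is $V_t=\ind\{R_t\ge0\}$, and the treatment of interest is $W_t=V_t\ind\{t=2\}$. Potential outcomes are $Y_t(w,v)$, so there is no anticipation or carry-over. We observe $\bR$ and $Y_t=Y_t(W_t,V_t)$ in both periods.

As in \citet{lee}, each unit has an unobserved type $U$, and its running variable has an element of chance given the type. The type takes values in an arbitrary measurable space.

\begin{assumption}[Chance]\label{a:chance}
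Given $U=u$, the running variables are independent across periods, with densities $f_t(r\mid u)$. These are bounded in a neighborhood of zero, uniformly in $u$, and have limits $f_t^0(u)$ as $r\uparrow0$ and $f_t^1(u)$ as $r\downarrow0$.
\end{assumption}

\noindent
The type may contain an entire latent path, such as a municipality's underlying size in each period. Hence the running variable may be highly persistent, and $f_1(\cdot\mid u)$ and $f_2(\cdot\mid u)$ need not be related. The assumption does exclude an effect of $V_1$ on $R_2$, a case we take up in Proposition~\ref{prop:feedback}. When the limits are positive we call
\[
\theta_t(u)=f_t^1(u)/f_t^0(u)
\]
the \emph{sorting odds}. Lee's condition of no precise control is $\theta_t\equiv1$.

\begin{assumption}[Outcomes]\label{a:out}
$\E[Y_t(w,v)\mid U,\bR]=\mu_t(w,v;R_t,U)$, where $\mu_t(w,v;r,u)$ is bounded and is continuous in $r$ at zero.
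\end{assumption}

\noindent
The confounding effect and the effect of interest for type $u$ are
\[
\alpha_t(u)=\mu_t(0,1;0,u)-\mu_t(0,0;0,u),\qquad
\tau(u)=\mu_2(1,1;0,u)-\mu_2(0,1;0,u).
\]

\begin{assumption}[Constant confounding effect]\label{a:const}
$\alpha_1(u)=\alpha_2(u)=:\alpha(u)$ for every $u$.
\end{assumption}

\noindent
Untreated levels, untreated trends, $\alpha$ and $\tau$ may all vary with the type in any way. In particular, we do not assume parallel trends.

Let $m_t(r,u)=\E[Y_t\mid U=u,R_t=r]$, with left and right limits $m_t^0(u)$ and $m_t^1(u)$ at zero. The jump $\delta_t(u)=m_t^1(u)-m_t^0(u)$ is the effect of being above the cutoff in period $t$. Under Assumption~\ref{a:const}, $\delta_1=\alpha$ and $\tau=\delta_2-\delta_1$.

\subsection{The problem: sorting and drift}

Write $\E_t^a g=\E[f_t^a(U)g(U)]/\E f_t^a(U)$ for the average of $g$ among the units at side $a$ of the cutoff in period $t$. The usual target is $\att=\E_2^1\tau$. Let $D_t$ be the jump of $\E[Y_t\mid R_t=r]$ at zero.

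\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{a:chance}--\ref{a:const}, if $\E f_t^a(U)>0$ for all $t$ and $a$, then
\[
D_2-D_1=\att+(\E_2^1-\E_1^1)\alpha+(\E_2^1-\E_2^0)m_2^0-(\E_1^1-\E_1^0)m_1^0 .
\]
\end{lemma}

\noindent
This is the counterpart, in terms of types, of the decomposition in \citet{ln}. The last two terms come from sorting. The term in $\alpha$ can be nonzero without any sorting, because drift brings different units to the cutoff in the two periods.

The bias need not be visible in the side shares, that is, in the shares of units at the cutoff that are above it in the other period. Let $U=\pm1$ with equal probability. On $[-1,1]$ let $f_1(r\mid u)=\frac12+\frac u4\cos(\pi r)$ and $f_2(r\mid u)=\frac12$, and let $Y_t(w,v)=(1-2U)v$. Then $R_1$ and $R_2$ are independent and uniform, so every side share is $1/2$. The period-1 discontinuity is zero for both values of $V_2$. All three testable assumptions of \citet{ln} therefore hold, while their untestable one fails. Here $D_2-D_1=1$, although the treatment has no effect on any unit.

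\subsection{Identification}

A \emph{history} is a vector $\bv$ of sides, one for each period. Let $F(\bv)$ and $M_t(\bv)$ be the limits of the density of $\bR$ and of $\E[Y_t\mid\bR=\br]$ as $\br\to\mathbf 0$, with each $r_t$ on side $v_t$. These limits are observable. By dominated convergence, with $M_t(\bv)$ defined when $F(\bv)>0$,
\begin{equation}\label{eq:corner}
F(\bv)=\E q_U(\bv),\qquad
M_t(\bv)=\frac{\E[q_U(\bv)\,m_t^{v_t}(U)]}{\E q_U(\bv)},\qquad
q_u(\bv):=\prod_t f_t^{v_t}(u).
\end{equation}

\begin{assumption}[Stable sorting]\label{a:stable}
For an unknown constant $\psi>0$ and every $u$, $f_1^0(u)f_2^1(u)=\psi f_1^1(u)f_2^0(u)$.
\end{assumption}

\noindent
With positive limits this says that $\theta_2(u)=\psi\theta_1(u)$. Units may sort in either direction and with any intensity, and the incentive may shift over time by a common factor. The assumption holds when there is no sorting. It holds if an unmanipulated score has a continuous density, and a unit whose score narrowly misses its preferred side is reflected across the cutoff with a time-constant probability $\pi(u)$. It also holds if, as in \citet{grr}, some units are always above the cutoff and the others do not sort, provided the first group is the same in both periods.

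Let $\E^\times g=\E[q_U(0,1)g(U)]/\E q_U(0,1)$ be the average over the units that narrowly cross upward.

\begin{theorem}\label{thm:id}
Let Assumptions~\ref{a:chance}, \ref{a:out} and~\ref{a:stable} hold, and let $F(0,1)>0$. Then $\E^\times\delta_2=M_2(0,1)-M_2(1,0)$. If Assumption~\ref{a:const} also holds, then
\begin{equation}\label{eq:id}
\E^\times\tau=\bigl[M_1(0,1)+M_2(0,1)\bigr]-\bigl[M_1(1,0)+M_2(1,0)\bigr].
\end{equation}
\end{theorem}

\noindent
The first statement covers an ordinary RD with manipulation and does not use $Y_1$. The second covers the diff-in-disc. Conditioning on being at the cutoff in both periods is essential, since growing units are overrepresented among upward switchers as a whole.

Small violations of stability cause small errors. Suppose outcomes lie in $[0,1]$ and $\theta_2/\theta_1$ varies across types by at most a factor $\Gamma$. Then the likelihood ratio between the type distributions of the two switcher groups is at least $1/\Gamma$, so \eqref{eq:id} is off by at most $2(1-1/\Gamma)$.

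\subsection{Necessity}\label{sec:nec}

We now ask whether another restriction on sorting would also work, and whether another average could be identified.

A \emph{profile} $f=(f_t)_t$ is a list of densities with finite and positive one-sided limits $f_t^0,f_t^1$ at zero. It has odds $\theta(f)$ and products $q_f(\bv)$, defined as above. Let $f_U$ be the profile of type $U$. A \emph{sorting restriction} is a known nonempty set $S\subseteq(0,\infty)^2$. Its model consists of all populations that satisfy Assumptions~\ref{a:chance}--\ref{a:const} and $\theta(f_U)\in S$.

A \emph{weighting rule} is a function $\lambda\ge0$, not identically zero, on the profiles with odds in $S$. It defines the effect
\[
\tau_\lambda=\E[\lambda(f_U)\tau(U)]\,/\,\E\lambda(f_U)
\]
whenever the denominator exists and lies in $(0,\infty)$. The $\att$ corresponds to $\lambda(f)=f_2^1$. The rule is \emph{identified} if $\tau_\lambda$, where defined, agrees across any two populations in the model that have the same distribution of the observed data.

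\begin{theorem}\label{thm:nec}
\textup{(a)} For every $S$, an identified rule has the form $\lambda(f)=f_1^0f_2^0\,C(\theta(f))$ for some function $C$. In particular, the $\att$ is not identified under any $S$.

\textup{(b)} Let $S$ have at least three points. Then $\lambda$ is identified if and only if one of the following holds.
\begin{enumerate}
\item[(i)] $\theta_2/\theta_1$ is constant on $S$, and $\lambda(f)$ is proportional to $q_f(0,1)$. Then $\tau_\lambda$ is given by \eqref{eq:id}.
\item[(ii)] $\theta_1\theta_2$ is constant on $S$, and $\lambda(f)$ is proportional to $q_f(0,0)$. Then
\[
\tau_\lambda=\bigl[M_2(1,1)-M_1(1,1)\bigr]-\bigl[M_2(0,0)-M_1(0,0)\bigr].
\]
\end{enumerate}
\end{theorem}

\noindent
Part (a) shows that drift alone forces attention to the units at the cutoff in both periods. Without sorting, $S=\{(1,1)\}$, the effect in Theorem~\ref{thm:id} is the only identified one. Part (b) shows that Assumption~\ref{a:stable} cannot be replaced by another link between the periods. Even a known relation such as $\theta_2=\theta_1^2$ identifies no average effect. The one exception is (ii), where the units most inclined to sort upward in one period are the least inclined in the next.

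The theorem concerns models that leave drift and the heterogeneity of outcomes unrestricted. Assumptions on those objects can identify more. For example, if $\tau(u)$ is constant, then \eqref{eq:id} is the $\att$.

\citet{ln} discuss one further source of composition effects, which is that the confounding treatment may affect the next running variable. To allow this, let a profile consist of a period-1 density and two period-2 densities, one for each value of $V_1$, and define weighting rules as before.

\begin{proposition}\label{prop:feedback}
Suppose the three densities are continuous and positive at zero, and otherwise unrestricted. Then no weighting rule is identified.
\end{proposition}

\noindent
Thus two periods can accommodate any drift, together with stable or reversed sorting. They cannot accommodate unrestricted feedback, even when no unit sorts.

\subsection{Testing for sorting}

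The density test examines $\E[f_t^1(U)-f_t^0(U)]$, in which upward and downward sorting can cancel. A second period supplies a quantity in which they cannot. Let
\[
\OR=\frac{F(0,0)F(1,1)}{F(0,1)F(1,0)},
\]
and let $Q$ be the distribution of $U$ reweighted by $q_U(0,0)$.

\begin{proposition}\label{prop:or}
Let Assumption~\ref{a:chance} hold with positive limits, and let $\theta_2(u)=g(\theta_1(u))$ for an unknown strictly monotone $g$. Then $\OR=1$ if and only if, in each period, the distribution of types is the same just above and just below the cutoff. Otherwise $\OR>1$ if $g$ is increasing and $\OR<1$ if $g$ is decreasing. Under stable sorting,
\[
\OR-1=\mathrm{Var}_Q(\theta_2)\,/\,(\E_Q\theta_2)^2 .
\]
\end{proposition}

\noindent
The sign restriction is an instance of association in latent variable models \citep{holland}. Here it makes balance of the unobserved types equivalent to an observable condition, and it distinguishes the two cases of Theorem~\ref{thm:nec}(b). Under stable sorting, $\OR-1$ is the $\chi^2$ divergence between the types just above and just below the period-2 cutoff, among the units just below it in period 1. When $\OR=1$ the last two terms in Lemma~\ref{lem:bias} vanish, but the drift term may remain.

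\section{Identification with multiple periods}\label{sec:multi}

\subsection{Setup}

Let the periods $1,\dots,P$ be divided into comparison periods $\cT_0$ and RD periods $\cT_{\mathrm{RD}}$, with $W_t=V_t\ind\{t\in\cT_{\mathrm{RD}}\}$. We keep Assumptions~\ref{a:chance} and~\ref{a:out}, so \eqref{eq:corner} still holds. Now $\tau(u)$ denotes the effect of interest in a given RD period $t^*$.

\begin{assumption}[Confounding trend]\label{a:trend}
For every $u$, the vector $(\alpha_t(u))_t$ lies in a known linear subspace $\mathcal A$ of $\mathbb R^P$.
\end{assumption}

\begin{assumption}[Sorting trend]\label{a:factor}
The limits $f_t^a(u)$ are positive. For a known linear subspace $\mathcal L$ of $\mathbb R^P$, a vector $\ell$, and every $u$, $(\log\theta_t(u))_t\in\ell+\mathcal L$.
\end{assumption}

\noindent
The leading choices of $\mathcal A$ are the constant and the linear sequences, as in \citet{ln}. In Assumption~\ref{a:factor}, $\ell$ collects common period effects and $\mathcal L$ describes how sorting may differ across units. Stable sorting is the case where $\mathcal L$ consists of the constant sequences. Weighting rules and identification are defined as in Section~\ref{sec:nec}, with Assumption~\ref{a:trend} in place of Assumption~\ref{a:const} and $S=\{\theta:\log\theta\in\ell+\mathcal L\}$.

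\subsection{Identification}

For a set of histories $\cV\subseteq\{0,1\}^P$, let $\cT(\cV)$ be the set of periods in which its members do not all agree. We call $\cV$ a \emph{crossover set} if
\begin{enumerate}
\item[(C1)] $\bv-\bv'$ is orthogonal to $\mathcal L$ for all $\bv,\bv'\in\cV$; and
\item[(C2)] $t^*\in\cT(\cV)$, and there are weights $\kappa_t$ such that $a_{t^*}=\sum_{t\in\cT(\cV)\cap\cT_0}\kappa_ta_t$ for all $a\in\mathcal A$.
\end{enumerate}
Besides $t^*$, condition (C2) requires one comparison period in $\cT(\cV)$ under a constant trend, and two under a linear trend.

Given a crossover set, we discard the periods outside $\cT(\cV)$ and compute $q_u$, $F$ and $M_t$ from the rest. For each remaining $t$ and each side $a$, choose a member $\bv^{t,a}$ of $\cV$ that is on side $a$ in period $t$. Let $J_t=M_t(\bv^{t,1})-M_t(\bv^{t,0})$.

\begin{theorem}\label{thm:multi}
Let Assumptions~\ref{a:chance}, \ref{a:out}, \ref{a:trend} and~\ref{a:factor} hold.

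\textup{(a)} If $\cV$ is a crossover set, then $\tau_\cV=\E[q_U(\bv)\tau(U)]/\E q_U(\bv)$ is the same for all $\bv\in\cV$, and
\begin{equation}\label{eq:multi}
\tau_\cV=J_{t^*}-\sum_{t\in\cT(\cV)\cap\cT_0}\kappa_tJ_t .
\end{equation}

\textup{(b)} If there is no crossover set, then no weighting rule is identified, even when $\ell$ is known.
\end{theorem}

\noindent
Formula \eqref{eq:multi} does not involve $\ell$. It uses the same trend weights as \citet{ln}, with each discontinuity $D_t$ replaced by a contrast $J_t$ among comparable switchers. Three cases illustrate the condition.

First, under stable sorting, (C1) says that the histories have the same number of periods above the cutoff. A unit-specific linear trend in the confounding effect is then handled by the histories $100$, $010$ and $001$ on two comparison periods and $t^*$.

Second, suppose the treatment of interest shifts each unit's log odds by an unrestricted amount. Then $\mathcal L$ is spanned by the indicators of $\cT_0$ and $\cT_{\mathrm{RD}}$, and (C1) requires equal counts within each group of periods. Under a constant or linear confounding trend, identification is possible if and only if each group has at least two periods. With the comparison periods listed first, $\{1010,0101\}$ is a crossover set.

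Third, suppose each unit's log odds follow their own linear trend over equally spaced periods. With three periods, (C1) requires $\bv-\bv'$ to be a multiple of $(1,-2,1)$, so nothing is identified. With four periods, $\{1001,0110\}$ satisfies (C1) and its members differ in every period.

\section{Estimation and inference}\label{sec:est}

We observe $n$ independent and identically distributed units. Fix a crossover set $\cV$, and let $P\ge2$ now be the number of periods that are kept. The sorting assumptions enter only through their consequence that
\begin{equation}\label{eq:balance}
\text{the functions } u\mapsto q_u(\bv),\ \bv\in\cV, \text{ are positive multiples of one another.}
\end{equation}
The setting of Theorem~\ref{thm:id} is $P=2$, $\cV=\{(0,1),(1,0)\}$ and $\kappa_1=1$. Fix an integer $s\ge1$ and constants $B\ge1$ and $0<\eta\le2^{-P}$.

\begin{assumption}[Regularity]\label{a:smooth}
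Outcomes lie in $[0,1]$, and $F(\bv)\ge\eta$ for $\bv\in\cV$. For all $t$ and $u$, the functions $f_t(\cdot\mid u)$ and $m_t(\cdot,u)$ are $s$ times continuously differentiable on $(-1,0)$ and on $(0,1)$, and their derivatives of orders $0,\dots,s$ are bounded by $B$.
\end{assumption}

\noindent
This is smoothness in one variable at a time. It gives the rate $n^{-s/(2s+1)}$ for a single discontinuity, and $s=2$ corresponds to local linear estimation.

\subsection{Point estimation}

Let $K$ be the polynomial of degree $s-1$ on $[0,1]$, set to zero elsewhere, such that $\int Kp=p(0)$ for every polynomial $p$ of degree less than $s$. For $s=2$ it is $K(x)=4-6x$. Put $K_h(x)=K(x/h)/h$ and $K^{(j)}=K_{2^{-j}}$, and let $\Delta_0=K^{(0)}$ and $\Delta_j=K^{(j)}-K^{(j-1)}$ for $j\ge1$. For a vector $\bj$ of nonnegative integers write $|\bj|=\sum_tj_t$, and define
\[
H_L(x_1,\dots,x_P)=\sum_{|\bj|\le L}\ \prod_{t=1}^P\Delta_{j_t}(x_t).
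\]
With two periods,
\[
H_L(x_1,x_2)=\sum_{j+k=L}K^{(j)}(x_1)K^{(k)}(x_2)-\sum_{j+k=L-1}K^{(j)}(x_1)K^{(k)}(x_2).
\]
This kernel combines windows of similar area and different shapes. A unit that is very close to the cutoff in one period is used even if it is fairly far away in the other. Let
\[
H_i(\bv)=\ind\{\mathbf V_i=\bv\}\,H_L(|R_{i1}|,\dots,|R_{iP}|),\qquad
\widehat M_t(\bv)=\frac{\sum_iH_i(\bv)Y_{it}}{\sum_iH_i(\bv)},
\]
where the ratio is zero if its denominator is. The estimator $\widehat\tau_L$ substitutes these into \eqref{eq:multi} and truncates the result at $\pm(1+\sum_t|\kappa_t|)$.

\subsection{Optimality}

Let $\mathcal P$ be the class of populations that satisfy \eqref{eq:balance} and Assumptions~\ref{a:chance}, \ref{a:out}, \ref{a:trend} and~\ref{a:smooth}. Let $L_n$ be the smallest $L\ge1$ with $2^{(2s+1)L}\ge nL^{P-1}$, and let
\[
\rho_n=n^{-\frac{s}{2s+1}}(\log n)^{\frac{(P-1)(s+1)}{2s+1}} .
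\]

\begin{theorem}\label{thm:rate}
There are constants $0<c<C<\infty$ such that, for all large $n$,
\[
c\rho_n^2\ \le\ \inf_{\widehat\tau}\,\sup_{\mathcal P}\E(\widehat\tau-\tau_\cV)^2\ \le\ \sup_{\mathcal P}\E(\widehat\tau_{L_n}-\tau_\cV)^2\ \le\ C\rho_n^2,
\]
where the infimum is over all estimators. The lower bound also holds on the subclass in which no type sorts and $\bR$ is uniform on $[-1,1]^P$. In the setting of Theorem~\ref{thm:id}, it holds when in addition $\tau(u)$ is the same for all types.
\end{theorem}

\noindent
For $P=2$ and $s=2$ the rate is $n^{-2/5}(\log n)^{3/5}$. By comparison, a product kernel with one bandwidth $h$ has bias of order $h^2$ and variance of order $1/(nh^2)$, which gives $n^{-1/3}$. Each further period costs another power of $\log n$ and leaves the power of $n$ unchanged.

The last part of the theorem attributes the logarithm to drift. With a constant effect the target is the usual $\att$, and even without sorting it cannot be estimated at the usual RD rate uniformly over the model. Once drift is allowed, stable sorting has no further cost in rate.

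\subsection{Inference}

In the setting of Theorem~\ref{thm:id}, let $Z=Y_1+Y_2$ and $\widehat M=\widehat M_1+\widehat M_2$, and define
\[
\widehat{\mathrm{se}}^2=\sum_{\bv\in\cV}\frac{\sum_iH_i(\bv)^2\,(Z_i-\widehat M(\bv))^2}{\bigl(\sum_iH_i(\bv)\bigr)^2}.
\]

\begin{proposition}\label{prop:clt}
In this setting, fix a population in $\mathcal P$ for which $\mathrm{Var}(Z\mid\bR=\br)$ has a limit $\sigma^2(\bv)>0$ as $\br\to\mathbf0$ within each history $\bv\in\cV$. If $L2^L/n\to0$ and $nL2^{-(2s+1)L}\to0$, with $L\ge1$, then
\[
\frac{\widehat\tau_L-\tau_\cV}{\widehat{\mathrm{se}}}\to_dN(0,1),\qquad
\frac{n\,\widehat{\mathrm{se}}^2}{s^4(L+2)2^{L-1}}\to_p\sum_{\bv\in\cV}\frac{\sigma^2(\bv)}{F(\bv)} .
\]
\end{proposition}

\noindent
The conditions hold if $L-L_n$ tends to infinity slowly. The two switcher groups contain different units, so no covariance between them has to be estimated.

\subsection{The sorting test}

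To test $\OR=1$, a single bandwidth suffices. Let
\[
\widetilde F(\bv)=\frac1n\sum_i\ind\{\mathbf V_i=\bv\}K_h(|R_{i1}|)K_h(|R_{i2}|),\qquad
\widetilde T=\widetilde F(0,0)\widetilde F(1,1)-\widetilde F(0,1)\widetilde F(1,0),
\]
and let $\widetilde{\OR}$ be the odds ratio of the $\widetilde F(\bv)$.

\begin{theorem}\label{thm:test}
Consider the two-period populations that satisfy Assumptions~\ref{a:chance}--\ref{a:stable} and~\ref{a:smooth}, with $f_t^a(u)\ge\eta$ for all $t,a,u$. Let $\gamma_n=n^{-s/(2s+1)}$. For every $\beta\in(0,1)$ there are positive constants $c,C_1,C_2$ such that the following hold.
\begin{enumerate}
\item[(a)] With $h=n^{-1/(4s+2)}$, the test that rejects when $\widetilde T>C_1\gamma_n$ has size at most $\beta$. It has power at least $1-\beta$ whenever $\OR\ge1+C_2\gamma_n$.
\item[(b)] For every test of $\OR=1$ against $\OR\ge1+c\gamma_n$, the two worst-case error probabilities sum to at least $1-\beta$.
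\item[(c)] For a fixed population with $\OR=1$, if $nh^2\to\infty$ and $nh^{4s+2}\to0$, then
\[
\frac{h\sqrt n\,\log\widetilde{\OR}}{s^2\bigl(\sum_{\bv}1/\widetilde F(\bv)\bigr)^{1/2}}\to_dN(0,1).
\]
\end{enumerate}
\end{theorem}

\noindent
No logarithm appears because, under the null, the smoothing errors of the two periods enter only through their product. Since $\OR-1$ is a squared coefficient of variation, the smallest detectable dispersion of the odds has order $\gamma_n^{1/2}$. Part (c) gives critical values that do not require knowing $B$.

\section{Conclusion}\label{sec:conc}

A time-varying running variable creates composition effects, and it also creates the switchers that can remove them. We characterized the restrictions on sorting under which two periods identify an average effect, and extended the characterization to factor models with many periods. We then showed that the identified effect can be estimated within a logarithmic factor of the usual RD rate, and no faster.

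The approach has limits. The effect pertains to units at the cutoff in each period used, and the model excludes carry-over and feedback. The estimation results are asymptotic, and we have not evaluated them on data. They need many crossings in both directions, so the 35 downward switchers in the Italian sample are unlikely to give a precise estimate. Large administrative panels of firms or individuals are a more natural setting. A data-driven choice of $L$ remains to be developed.

\appendix
\counterwithin*{lemma}{section}
\renewcommand{\thelemma}{\thesection.\arabic{lemma}}

\section{Proofs}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
We have $\E[Y_t\mid R_t=r]=\E[f_t(r\mid U)m_t(r,U)]/\E f_t(r\mid U)$. Dominated convergence gives $D_t=\E_t^1m_t^1-\E_t^0m_t^0$. Substitute $m_1^1=m_1^0+\alpha$ and $m_2^1=m_2^0+\alpha+\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
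Assumption~\ref{a:stable} states that $q_u(0,1)=\psi q_u(1,0)$. By \eqref{eq:corner}, $M_t(\bv)=\E^\times m_t^{v_t}$ for both $\bv=(0,1)$ and $\bv=(1,0)$. Hence $M_2(0,1)-M_2(1,0)=\E^\times\delta_2$ and $M_1(1,0)-M_1(0,1)=\E^\times\delta_1$. Subtract, and use $\tau=\delta_2-\delta_1$.
\end{proof}

The necessity results rest on two lemmas, which we state in the notation of Section~\ref{sec:multi}. Call $(\delta,\tau)\in\mathbb R^P\times\mathbb R$ \emph{admissible} if there is $a\in\mathcal A$ with $\delta_t=a_t$ for $t\in\cT_0$ and $\delta_{t^*}=a_{t^*}+\tau$. The admissible pairs form a linear space. In the two-period model they are the pairs with $\tau=\delta_2-\delta_1$. Let $p_f$ be the joint density of $\bR$ under the profile $f$.

\begin{lemma}\label{lem:perturb}
Let $\lambda$ be identified, and let $f^{(1)},\dots,f^{(k)}$ be profiles allowed by the model. For each $i$ and $t$, let $e_{it}$ be a bounded measurable function with one-sided limits at zero and jump $\delta_{it}$. Suppose each pair $(\delta_i,\tau_i)$ is admissible, and
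\[
\sum_ie_{it}(r_t)\,p_{f^{(i)}}(\br)=0\qquad\text{for all $t$ and almost all $\br$.}
\]
Then $\sum_i\lambda(f^{(i)})\tau_i=0$.
\end{lemma}

\begin{proof}
The claim is trivial if every $\lambda(f^{(i)})$ is zero. Otherwise take $k$ equally likely types with these profiles. For small $\epsilon\ge0$, give them binary outcomes with
\begin{equation}\label{eq:pmf}
\Pr(\mathbf Y=\mathbf y\mid U=u,\bR=\br)=2^{-P}\Bigl[1+2\sum_t(2y_t-1)\bigl(m_t(r_t,u)-\tfrac12\bigr)\Bigr],
\end{equation}
where $m_t(r,i)=\frac12+\epsilon e_{it}(r)$. This is a probability distribution, and $Y_t$ has mean $m_t$ under it.

We extend these means to potential outcomes. Let $\mu_t(0,0;r,i)$ equal $m_t(r,i)$ for $r<0$ and $m_t^0(i)$ otherwise. Let $\mu_t(\ind\{t\in\cT_{\mathrm{RD}}\},1;r,i)$ equal $m_t(r,i)$ for $r>0$ and $m_t^1(i)$ otherwise. In RD periods let $\mu_t(0,1;r,i)=m_t^0(i)+\epsilon a_{it}$, where $a_i\in\mathcal A$ is the vector in the definition of admissibility. Draw the unobserved potential outcomes independently with these means. The resulting population is in the model and has $\tau(i)=\epsilon\tau_i$.

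Multiply \eqref{eq:pmf} by $p_{f^{(i)}}(\br)$ and average over $i$. By hypothesis, the result does not depend on $\epsilon$. Hence neither does $\tau_\lambda=\epsilon\sum_i\lambda(f^{(i)})\tau_i/\sum_i\lambda(f^{(i)})$.
\end{proof}

Given a profile $f$ and $\theta\in S$, let $f[\theta]$ be the profile whose period-$t$ density is proportional to $f_t(r)\,(\theta_t/\theta_t(f))^{\ind\{r\ge0\}}$. Its odds are $\theta$. Define $C_f(\theta)=\lambda(f[\theta])/q_{f[\theta]}(\mathbf0)$, and write $\theta^{\bv}=\prod_t\theta_t^{v_t}$.

\begin{lemma}\label{lem:span}
Let $\lambda$ be identified. Let $e_t^0,e_t^1$ be numbers such that $((e_t^1-e_t^0)_t,\tau)$ is admissible for some $\tau\ne0$. Put $\mathcal O=\{\bv:e_t^{v_t}\ne0\text{ for some }t\}$. Then, for every profile $f$, the function $C_f$ is a linear combination on $S$ of the functions $\theta^{\bv}$, $\bv\in\mathcal O$.
\end{lemma}

\begin{proof}
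Take $\theta^{(1)},\dots,\theta^{(k)}\in S$ and numbers $b_i$ with $\sum_ib_i(\theta^{(i)})^{\bv}=0$ for all $\bv\in\mathcal O$. Put $f^{(i)}=f[\theta^{(i)}]$ and $q_i=q_{f^{(i)}}(\mathbf0)$. Let $e_{it}(r)=b_ie_t^a/q_i$ for $r$ on side $a$, and let $\tau_i=b_i\tau/q_i$.

On the orthant of a history $\bv$, the density $p_{f^{(i)}}$ is a constant multiple of $p_f$. Comparing limits at the origin gives $p_{f^{(i)}}=q_i(\theta^{(i)})^{\bv}p_f/q_f(\bv)$ there. Therefore
\[
\sum_ie_{it}(r_t)p_{f^{(i)}}(\br)=e_t^{v_t}\,\frac{p_f(\br)}{q_f(\bv)}\sum_ib_i(\theta^{(i)})^{\bv}.
\]
The last sum is zero if $\bv\in\mathcal O$, and $e_t^{v_t}$ is zero otherwise. Lemma~\ref{lem:perturb} gives $\sum_ib_iC_f(\theta^{(i)})=0$.

Thus every linear relation among the vectors $(\theta^{\bv})_{\bv\in\mathcal O}$, $\theta\in S$, also holds among the numbers $C_f(\theta)$. So $C_f(\theta)$ is a linear function of that vector.
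\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
(a) Let $f$ and $g$ be profiles with odds in $S$ that differ only in period $t$. Choose an interval $I=(-\iota,0)$ on which $f_t$ and $g_t$ are bounded away from zero. Apply Lemma~\ref{lem:perturb} to $(f,g)$ with
\begin{equation}\label{eq:pair}
e_{1t}(r)=\ind\{r\in I\}/f_t(r),\qquad e_{2t}(r)=-\ind\{r\in I\}/g_t(r),
\end{equation}
and with zero functions in the other period. It gives $\lambda(f)/f_t^0=\lambda(g)/g_t^0$. Two profiles with the same odds are connected by changing one period at a time, and the intermediate profile has those odds too. Hence $\lambda(f)/(f_1^0f_2^0)$ is a function $C$ of $\theta(f)$ alone. The rule $\lambda(f)=f_2^1$ is not of this form, because $f_1^0$ can be varied while $f_2$ and the odds are held fixed.

(b) Case (i) is sufficient by Theorem~\ref{thm:id}. In case (ii), $q_u(1,1)/q_u(0,0)=\theta_1\theta_2$ is constant. By \eqref{eq:corner}, $M_t(1,1)-M_t(0,0)$ is then the $q_U(0,0)$-weighted average of $\delta_t$, which gives the stated formula.

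Now let $\lambda$ be identified. By (a), $C_f=C$ for every $f$, and $C$ is not identically zero. Apply Lemma~\ref{lem:span} four times, each time with exactly one of the numbers $e_t^a$ nonzero, so that $\mathcal O=\{\bv:v_t=a\}$. We obtain constants such that, on $S$,
\begin{equation}\label{eq:four}
C=a_1+b_1\theta_1=\theta_2(a_2+b_2\theta_1)=a_3+b_3\theta_2=\theta_1(a_4+b_4\theta_2).
\end{equation}

Suppose $C$ is constant, and scale it to be one. Then $\theta_2=1/(a_2+b_2\theta_1)$, so $\theta_1$ takes at least three values on $S$. Multiplying $\theta_1(a_4+b_4\theta_2)=1$ by $a_2+b_2\theta_1$ gives
\[
a_4\theta_1(a_2+b_2\theta_1)+b_4\theta_1=a_2+b_2\theta_1 .
\]
Both sides are polynomials of degree at most two that agree at three points, so they are identical. Their constant terms give $a_2=0$. Thus $\theta_1\theta_2=1/b_2$ on $S$, and (ii) holds.

Suppose $C$ is not constant. Then $b_1$ and $b_3$ are nonzero, so on $S$ each of $\theta_1,\theta_2$ is an affine function of the other with nonzero slope. Each therefore takes at least three values. The equality $a_1+b_1\theta_1=\theta_2(a_2+b_2\theta_1)$ is then an identity of polynomials in $\theta_1$, and the coefficient of $\theta_1^2$ gives $b_2=0$. By symmetry $b_4=0$. So \eqref{eq:four} reads $C=a_2\theta_2=a_4\theta_1$ with $a_2,a_4\ne0$. Hence $\theta_2/\theta_1$ is constant and $\lambda(f)=a_2f_1^0f_2^1$, which is (i).
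\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
Write a profile as $(f,g_0,g_1)$, with joint density $f(r_1)g_{\ind\{r_1\ge0\}}(r_2)$. The proof of Lemma~\ref{lem:perturb} did not use independence across periods, so the lemma applies.

Suppose $\lambda$ is identified, and take two profiles with the same $g_a$. Perturb period 1 as in \eqref{eq:pair}, with $I$ now a short interval adjacent to zero on side $a$. The lemma shows that $\lambda/f(0)$ is the same for both profiles. Any two profiles $(f,g_0,g_1)$ and $(f',g_0',g_1')$ are linked in this way through $(f,g_0,g_1')$. Hence $\lambda=Cf(0)$ for a constant $C>0$.

Next take $(f,g,g)$ and $(f,g',g')$ with $g(0)\ne g'(0)$, and perturb period 2 as in \eqref{eq:pair}. The lemma gives $Cf(0)/g(0)=Cf(0)/g'(0)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:or}]
Let $U'$ be an independent copy of $U$, and put
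\[
d_t=f_t^0(U)f_t^1(U')-f_t^1(U)f_t^0(U')=f_t^0(U)f_t^0(U')\,[\theta_t(U')-\theta_t(U)].
\]
Expanding the product and using \eqref{eq:corner},
\begin{equation}\label{eq:det}
T:=F(0,0)F(1,1)-F(0,1)F(1,0)=\tfrac12\E[d_1d_2].
\end{equation}
When $\theta_1(U)\neq\theta_1(U')$, the product $d_1d_2$ is positive if $g$ is increasing and negative if $g$ is decreasing. It is zero otherwise. So $T=0$ if and only if $\theta_1$, and with it $\theta_2$, is almost surely constant, and in all other cases $T$ has the stated sign. The type distributions on the two sides in period $t$ are the law of $U$ reweighted by $f_t^1$ and by $f_t^0$. They coincide if and only if $\theta_t$ is almost surely constant. Finally, $\OR=\E_Q[\theta_1\theta_2]/(\E_Q\theta_1\,\E_Q\theta_2)$, and substituting $\theta_1=\theta_2/\psi$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
(a) For $\bv,\bv'\in\cV$, condition (C1) gives $q_u(\bv)/q_u(\bv')=\exp\{(\bv-\bv')\cdot\ell\}$. Discarding periods in which all members agree does not change this ratio. So all members of $\cV$ weight the types in the same way. By \eqref{eq:corner}, $J_t$ is the average of $\delta_t$ under these weights. By (C2), $\tau(u)=\delta_{t^*}(u)-\sum_t\kappa_t\delta_t(u)$ for every $u$, and averaging gives \eqref{eq:multi}.

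(b) Suppose $\lambda$ is identified, and choose $f$ with $\lambda(f)>0$. Then $C_f(\theta(f))>0$. Partition $\{0,1\}^P$ into classes, placing $\bv$ and $\bv'$ together when $\bv-\bv'$ is orthogonal to $\mathcal L$. Write $\log\theta=\ell+z$ with $z\in\mathcal L$. Then $\theta^{\bv}$ is a constant multiple of $\exp(\bv\cdot z)$, and this function of $z$ depends only on the class of $\bv$. Different classes give exponentials of different linear forms on $\mathcal L$, and these are linearly independent.

Fix a class $\cV$. It satisfies (C1), so it violates (C2). We claim that there is an admissible pair $(\delta,1)$ with $\delta_t=0$ for all $t\in\cT(\cV)$. If $t^*\notin\cT(\cV)$, let $\delta$ be the unit vector of period $t^*$. Otherwise $a\mapsto a_{t^*}$ is not a linear combination on $\mathcal A$ of the coordinates in $\cT(\cV)\cap\cT_0$. So some $a\in\mathcal A$ vanishes on those coordinates and has $a_{t^*}=-1$. Take $\delta_t=a_t$ in comparison periods and $\delta_t=0$ in RD periods. This proves the claim.

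For $t\in\cT(\cV)$ set $e_t^0=e_t^1=0$. In any other period, all members of $\cV$ are on one side. Set $e_t$ to zero on that side, and choose its value on the other side so that $e_t^1-e_t^0=\delta_t$. The set $\mathcal O$ of Lemma~\ref{lem:span} is then disjoint from $\cV$. Hence $C_f$ is a linear combination of the exponentials of the other classes.

This holds for every class, so linear independence forces $C_f\equiv0$, a contradiction.
\end{proof}

\section{Estimation and inference}\label{app:est}

From here on, $C$ denotes constants that do not depend on $n$, $L$, $h$, $\epsilon$ or the population. Norms and inner products are those of $L^2$ with Lebesgue measure.

\subsection{The kernel}

Expanding $K$ in Legendre polynomials gives $K(0)=\sum_{k<s}(2k+1)=s^2$. For $j\le k$, $K^{(j)}$ is a polynomial of degree less than $s$ on the support of $K^{(k)}$. So $\langle K^{(j)},K^{(k)}\rangle=K^{(j)}(0)=s^22^j$. It follows that the $\Delta_j$ are orthogonal, with $\|\Delta_0\|^2=s^2$ and $\|\Delta_j\|^2=s^22^{j-1}$ for $j\ge1$. Hence, for $L\ge1$,
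\begin{equation}\label{eq:norm}
\|H_L\|^2\le CL^{P-1}2^L,\qquad\text{and}\qquad\|H_L\|^2=s^4(L+2)2^{L-1}\ \text{ if }P=2.
\end{equation}
The second formula follows from $H_L(x_1,x_2)=\sum_{j\le L}\Delta_j(x_1)K^{(L-j)}(x_2)$.

\begin{lemma}\label{lem:mse}
Under Assumptions~\ref{a:chance}, \ref{a:out} and~\ref{a:smooth}, let $\bv\in\cV$ and $L\ge1$. As estimators of $F(\bv)$ and $F(\bv)M_t(\bv)$, the averages $\widehat F(\bv)=n^{-1}\sum_iH_i(\bv)$ and $\widehat G_t(\bv)=n^{-1}\sum_iH_i(\bv)Y_{it}$ have absolute bias at most $CL^{P-1}2^{-sL}$ and variance at most $CL^{P-1}2^L/n$.
\end{lemma}

\begin{proof}
Let $g$ have derivatives of orders $0,\dots,s$ bounded by $2^sB^2$ on $(0,1)$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\langle K_h,g\rangle-g(0+)|\le Ch^s,\qquad 0<h\le1.
\end{equation}
Therefore $|\langle\Delta_j,g\rangle|\le C2^{-sj}$ and $\sum_{j\ge0}\langle\Delta_j,g\rangle=g(0+)$.

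By independence given the type,
\[
\E[H_i(\bv)Y_{it}\mid U=u]=\sum_{|\bj|\le L}\prod_k\langle\Delta_{j_k},g_k\rangle .
\]
Here $g_k(x)$ is $f_k(\cdot\mid u)$ evaluated at distance $x$ from zero on side $v_k$, multiplied by $m_t(\cdot,u)$ at the same point if $k=t$. Each $g_k$ satisfies the bounds above. The sum over all $\bj$ equals $\prod_kg_k(0+)=q_u(\bv)m_t^{v_t}(u)$. The omitted terms total at most $C\sum_{|\bj|>L}2^{-s|\bj|}\le CL^{P-1}2^{-sL}$, uniformly in $u$. Average over $u$ and use \eqref{eq:corner}. The argument for $\widehat F$ is the same.

The density of $\bR$ is at most $B^P$ on $(-1,1)^P$, so both variances are at most $B^P\|H_L\|^2/n$.
\end{proof}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $L=L_n$. By its definition, $2^{(2s+1)L}\asymp nL^{P-1}$ and $L\asymp\log n$. So
\begin{equation}\label{eq:orders}
L^{P-1}2^{-sL}\asymp\bigl(L^{P-1}2^L/n\bigr)^{1/2}\asymp\rho_n .
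\end{equation}

\emph{Upper bound.} By \eqref{eq:balance}, formula \eqref{eq:multi} holds throughout $\mathcal P$. On the event that $\widehat F(\bv)\ge\eta/2$ for all $\bv\in\cV$,
\[
|\widehat M_t(\bv)-M_t(\bv)|\le\frac2\eta\Bigl(|\widehat G_t(\bv)-F(\bv)M_t(\bv)|+|\widehat F(\bv)-F(\bv)|\Bigr).
\]
The right side has mean square at most $C\rho_n^2$ by Lemma~\ref{lem:mse}. The complementary event has probability at most $C\rho_n^2$ by Markov's inequality. The truncation interval contains $\tau_\cV$, so truncation bounds the loss and never increases it.

\emph{Lower bound, step 1: random smooth functions.} Relabel the periods so that $t^*=P$. Fix a smooth even function $\phi$, supported on $[-1,1]$, with $\phi=1$ on $[-\frac14,\frac14]$ and $\int\phi=0$. Let the type be $U=(\omega,\zeta_1,\dots,\zeta_{P-1})$, with independent coordinates uniform on $[0,2\pi]$. Put $\zeta_P=-L\omega-\sum_{t<P}\zeta_t$, and define
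\[
A_t(r)=\sum_{j=0}^L\cos(j\omega+\zeta_t)\,2^{-sj}\phi(2^jr),\qquad t=1,\dots,P.
\]
The derivatives of $A_t$ of orders $0,\dots,s$ are bounded uniformly in $L$ and $U$. For orders below $s$ the terms decay geometrically. For order $s$, term $j$ vanishes unless $\frac14<2^j|r|<1$, which holds for at most two values of $j$.

Given $\omega$, the phases in any proper subset of $\zeta_1,\dots,\zeta_P$ are independent and uniform modulo $2\pi$. So $\E\prod_{t\in I}A_t(r_t)=0$ for every nonempty proper subset $I$ of the periods. For the full product, write each cosine as an average of two complex exponentials. Averaging over the phases leaves only the two terms in which all signs agree. Averaging over $\omega$ then gives $\E\prod_t\cos(j_t\omega+\zeta_t)=2^{1-P}\ind\{|\bj|=L\}$. Therefore
\[
G(\br):=\E\prod_{t=1}^PA_t(r_t)=2^{1-P}2^{-sL}\sum_{|\bj|=L}\prod_t\phi(2^{j_t}r_t).
\]
The sum has $\binom{L+P-1}{P-1}\asymp L^{P-1}$ terms, so $G(\mathbf0)\asymp\rho_n$ by \eqref{eq:orders}. The inner product of the terms $\bj$ and $\mathbf k$ is at most
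\[
C\prod_t2^{-\max(j_t,k_t)}=C\,2^{-L}\,2^{-\sum_t|j_t-k_t|/2}
\]
in absolute value. Summing over $\mathbf k$ and then over $\bj$ gives
\begin{equation}\label{eq:G}
\|G\|^2\le CL^{P-1}2^{-(2s+1)L}\le C/n .
\end{equation}

\emph{Step 2: two populations.} Fix a small $\epsilon>0$. In both populations let $f_t(r\mid U)=\frac12(1+\epsilon A_t(r))$ for $t<P$ and $f_P=\frac12$, on $[-1,1]$. No type sorts, and $\bR$ is uniform by step 1. In particular $F(\bv)=2^{-P}\ge\eta$. Outcomes are binary with law \eqref{eq:pmf}.

In the first population all potential outcome means are $\frac12$, so $\tau_\cV=0$. The second differs only in that $\mu_P(1,1;r,U)=\frac12+\epsilon A_P(r)$. For small $\epsilon$, not depending on $n$, both belong to $\mathcal P$. By step 1, in the second population
\[
\tau_\cV=\E\Bigl[\epsilon A_P(0)\prod_{t<P}(1+\epsilon A_t(0))\Bigr]=\epsilon^PG(\mathbf0).
\]
In the same way, the density of one observation relative to the first population is
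\begin{equation}\label{eq:lr}
1+2\epsilon^P(2y_P-1)\,G(\br)\,\ind\{r_P\ge0\}.
\end{equation}
By \eqref{eq:G}, the $\chi^2$ divergence is at most $C\epsilon^{2P}/n$ for one observation, and at most $\exp(C\epsilon^{2P})-1$ for the sample. For small $\epsilon$ the total variation distance is therefore at most $\frac12$. The two values of $\tau_\cV$ differ by an amount of order $\rho_n$. Le Cam's two-point argument \citep[Chapter 2]{tsybakov} gives the lower bound.

\emph{Step 3: a constant effect.} In the setting of Theorem~\ref{thm:id}, let $\tau^*=\epsilon^2G(\mathbf0)$ and $\alpha(U)=\epsilon A_2(0)-\tau^*$. Modify the second population by setting
\[
\mu_2(0,1;r,U)=\tfrac12+\epsilon A_2(r)-\tau^*,\qquad
\mu_1(0,1;r,U)=\tfrac12+\alpha(U)\,\frac{1+\epsilon A_1(0)}{1+\epsilon A_1(r)} .
\]
The confounding effect is now $\alpha(U)$ in both periods, and $\tau(U)=\tau^*$ for every type. Assumption~\ref{a:smooth} still holds for small $\epsilon$. Under \eqref{eq:pmf}, the change adds to \eqref{eq:lr} the term
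\[
2(2y_1-1)\,\ind\{r_1\ge0\}\,\E\bigl[\alpha(U)(1+\epsilon A_1(0))\bigr].
\]
The expectation equals $\epsilon^2G(\mathbf0)-\tau^*=0$. So the observed distribution and $\tau_\cV$ are both unchanged, and step 2 applies.
\end{proof}

\subsection{Inference and testing}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
The conditions imply $L\to\infty$. From $H_L(x_1,x_2)=\sum_{j\le L}\Delta_j(x_1)K^{(L-j)}(x_2)$ we get $\sup|H_L|\le CL2^L$. On $\{x_1>2^{-k}\}$ only the terms with $j\le k$ are nonzero. By orthogonality, the integral of $H_L^2$ over that set is at most $s^4(k+1)2^L$, which is $o(\|H_L\|^2)$ for fixed $k$ by \eqref{eq:norm}. The same holds for $x_2$. Hence the probability density $H_L^2/\|H_L\|^2$ concentrates at the origin.

Let $M=M_1+M_2$ and $\xi_i(\bv)=H_i(\bv)(Z_i-M(\bv))/F(\bv)$. The density of $\bR$ and the conditional second moment of $Z-M(\bv)$ are bounded on the support of the kernel. At the origin they tend to $F(\bv)$ and $\sigma^2(\bv)$. So
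\[
\E\xi_i(\bv)^2/\|H_L\|^2\to\sigma^2(\bv)/F(\bv).
\]
By Lemma~\ref{lem:mse}, $|\E\xi_i(\bv)|\le CL2^{-sL}=o(\|H_L\|/\sqrt n)$. Also $\sup|\xi_i(\bv)|\le CL2^L=o(\sqrt n\,\|H_L\|)$, and $\xi_i(0,1)\xi_i(1,0)=0$. By Lindeberg's theorem, the two sums $\sum_i\xi_i(\bv)/(\sqrt n\,\|H_L\|)$ converge jointly to independent centered normals with variances $\sigma^2(\bv)/F(\bv)$. The same limit holds for $\sqrt n(\widehat M(\bv)-M(\bv))/\|H_L\|$, because
\[
\widehat M(\bv)-M(\bv)=\frac{F(\bv)}{\widehat F(\bv)}\cdot\frac1n\sum_i\xi_i(\bv)
\]
and $\widehat F(\bv)\to_pF(\bv)$. Positive variances imply $0<M(\bv)<2$, so the truncation is inactive with probability tending to one.

For the standard error, $n^{-1}\sum_i\xi_i(\bv)^2/\|H_L\|^2$ has variance at most $CL2^L/n\to0$. It therefore converges in probability to $\sigma^2(\bv)/F(\bv)$. Replacing $M(\bv)$ and $F(\bv)$ by their estimates changes it by $o_p(1)$, since $n^{-1}\sum_iH_i(\bv)^2/\|H_L\|^2=O_p(1)$. Both claims follow.
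\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Let $F_h(\bv)=\E\widetilde F(\bv)$, and let $T_h$ be the determinant in \eqref{eq:det} formed from the $F_h(\bv)$. These means have the form \eqref{eq:corner}, with each $f_t^a(u)$ replaced by its kernel average. Hence $T_h=\frac12\E[d_{1,h}d_{2,h}]$, where $d_{t,h}$ is formed from the kernel averages. By \eqref{eq:taylor}, $|d_{t,h}-d_t|\le Ch^s$.

Under stable sorting, $d_2$ equals $d_1$ times $\psi f_2^0(U)f_2^0(U')/(f_1^0(U)f_1^0(U'))$. This factor lies between two positive constants that depend only on $\eta$ and $B$. So $|d_1|+|d_2|\le C(d_1d_2)^{1/2}$, and
\[
|d_{1,h}d_{2,h}-d_1d_2|\le Ch^s(d_1d_2)^{1/2}+Ch^{2s}\le\tfrac12d_1d_2+Ch^{2s}.
\]
Taking expectations,
\begin{equation}\label{eq:Th}
|T_h-T|\le\tfrac12T+Ch^{2s}.
\end{equation}

(a) Each $\widetilde F(\bv)$ has a bounded mean and variance at most $C/(nh^2)$. Since $nh^2\ge1$, it follows that $\E|\widetilde T-T_h|\le C/(h\sqrt n)$. At the stated bandwidth, $h^{2s}=1/(h\sqrt n)=\gamma_n$. Under the null, $T=0$ and so $|T_h|\le C\gamma_n$. Under the alternative, $T=(\OR-1)F(0,1)F(1,0)\ge\eta^4C_2\gamma_n$ and so $T_h\ge(\eta^4C_2/2-C)\gamma_n$. Markov's inequality gives the claim, on choosing first $C_1$ and then $C_2$ large.

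(b) We use a mixture over a random sign, a standard device in minimax testing \citep{ingster}. Let $h=n^{-1/(4s+2)}$, and let $U=\pm1$ with equal probability. In both periods let
\[
f_t(r\mid U)=\tfrac12\bigl[1+\epsilon Uh^s\phi(r/h)\ind\{r\ge0\}\bigr]\quad\text{on }[-1,1],
\]
with $\phi$ as in the proof of Theorem~\ref{thm:rate}. Let the outcomes be independent fair coins. For small $\epsilon$ this population is in the class, with $\theta_1=\theta_2=1+\epsilon Uh^s$. By Proposition~\ref{prop:or}, $\OR=1+\epsilon^2\gamma_n$.

The case $\epsilon=0$ satisfies the null. Relative to it, one observation has density
\[
1+\epsilon^2h^{2s}\phi(r_1/h)\phi(r_2/h)\ind\{r_1\ge0,\ r_2\ge0\}.
\]
The $\chi^2$ divergence is at most $C\epsilon^4h^{4s+2}=C\epsilon^4/n$. For small $\epsilon$ the total variation distance between the samples is thus at most $\beta$. Take $c=\epsilon^2$.

(c) The four summands that define $\widetilde F$ have disjoint supports and are bounded by $C/h^2=o(\sqrt n/h)$. Their second moments are $(s^4F(\bv)+o(1))/h^2$. By Lindeberg's theorem, the variables $h\sqrt n(\widetilde F(\bv)-F_h(\bv))$ converge jointly to independent centered normals with variances $s^4F(\bv)$. By \eqref{eq:Th}, the log odds ratio of the $F_h(\bv)$ is $O(h^{2s})=o(1/(h\sqrt n))$. Expand $\log\widetilde F(\bv)$ to first order around $F_h(\bv)$, which tends to $F(\bv)>0$. This shows that $h\sqrt n\log\widetilde{\OR}$ has a centered normal limit with variance $s^4\sum_{\bv}1/F(\bv)$, and the claim follows from $\widetilde F(\bv)\to_pF(\bv)$.
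\end{proof}

\end{document}
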